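# POPLAR: Near-Optimal Dual Oracle Complexity for Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for penalized distributionally robust optimization (DRO), such as DRAGO, handle an arbitrary convex uncertainty set by solving one maximization over it per iteration. Their iteration bounds grow as $\sqrt\Lambda$ in the coupling condition number $\Lambda=nG^2/(\mu\nu)$, in agreement with the lower bounds for general saddle-point problems. We show that the correct dependence for DRO is $\Lambda^{1/3}$. Every randomized algorithm needs $\tilde\Omega(\min\{n,\Lambda^{1/3}\}\ln(1/\varepsilon))$ dual maximizations, even for known affine losses. Conversely, $\tilde O(\Lambda^{1/3}\ln(1/\varepsilon))$ maximizations suffice for all convex Lipschitz losses. For $L$-smooth losses given by first-order oracles and $\Lambda\le n^3$, the optimal deterministic iteration count is $\tilde\Theta((\sqrt{L/\mu}+\Lambda^{1/3})\ln(1/\varepsilon))$. The upper bounds come from a level method that perturbs the example weights with Poisson noise.

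## 1 Introduction

Distributionally robust optimization protects a model against distribution shift by training it against adversarial reweightings of the data. Given losses $\ell=(\ell_1,\dots,\ell_n)$ and an uncertainty set $\mathcal Q$ of probability vectors, the penalized problem is

$$
\min_{w\in\mathcal W}\ F(w):=\max_{q\in\mathcal Q}\mathcal L(w,q),\qquad \mathcal L(w,q):=\langle q,\ell(w)\rangle-\nu D(q\Vert\mathbf 1/n)+\frac\mu2\|w\|^2. \tag{1}
$$

Mehta, Diakonikolas and Harchaoui (2024) designed DRAGO to solve (1) for any closed convex $\mathcal Q$. It owes this generality to treating the set as a black box, which it consults through one penalized linear maximization per iteration. We refer to such a maximization as a *dual call*. For $G$-Lipschitz, $L$-smooth losses, put

$$
\kappa=\frac L\mu,\qquad \Lambda=\frac{nG^2}{\mu\nu},\qquad \kappa_{\mathcal Q}=n\max_{q\in\mathcal Q}\|q\|_\infty .
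$$

Those authors compare methods by their *half-life*, the coefficient of $\ln(1/\varepsilon)$ in the iteration count. At batch size $b$, the half-life they state for DRAGO is $O(n/b+\kappa_{\mathcal Q}\kappa+(n/b)\sqrt\Lambda)$.

No batch size brings this bound below $\sqrt\Lambda$, the term that dominates when the penalty is weak. The same term appears in the saddle-point lower bound of Zhang, Hong and Zhang (2022). Mehta et al. point out that this lower bound need not apply to the special structure of (1), and they do not determine what replaces it. We ask how many dual calls a method for general uncertainty sets must make.

There is a reason to doubt the square root. The Jacobian of $\ell$ is bounded by $\sqrt nG$ in Frobenius norm, while existing rates use this bound only in operator norm. For affine losses, a subproblem spread evenly over $k$ directions has condition number about $\Lambda/k$. It should cost about $\min\{k,\sqrt{\Lambda/k}\}$ calls, which peaks at $\Lambda^{1/3}$. For nonlinear losses the Jacobian can keep turning toward new directions, and it is not clear that any saving survives. We prove that it does, even for nonsmooth losses.

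**Contributions.** For $\Lambda\le n^3$, we determine the optimal number of dual calls up to a factor $\ln^4\Lambda$ in the half-life.

- Theorem 3 is a lower bound for all randomized algorithms. It holds with known affine losses, the quadratic penalty, and $\kappa_{\mathcal Q}\le2$. It therefore limits every choice of batch size and variance reduction.
- Theorem 4 attains this bound for arbitrary convex Lipschitz losses. With first-order access to smooth losses, the same method has half-life $\tilde O(\sqrt\kappa+\Lambda^{1/3})$. Its logarithmic factors do not otherwise involve $n$ or the dimension $d$.

These results count oracle calls. We do not claim an improvement in running time. The algorithm is described in Section 2 and the guarantees in Section 3. Appendix A discusses related work, and Appendices B and C contain the proofs.

| Method | Access to losses | Half-life in dual calls |
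|---|---|---|
| Gradient descent on $F$ | first-order | $\kappa+\Lambda$ |
| DRAGO (Mehta et al., 2024) | first-order, batch size $b$ | $n/b+\kappa_{\mathcal Q}\kappa+(n/b)\sqrt\Lambda$ |
| Accelerated gradient descent on $F$ | first-order | $\sqrt\kappa+\sqrt\Lambda$ |
| **POPLAR** (Theorem 4b) | first-order | $\sqrt\kappa+\Lambda^{1/3}$ |
| **POPLAR** (Theorem 4a) | known, possibly nonsmooth | $\Lambda^{1/3}$ |
| **Lower bound** (Theorem 3) | known, affine | $\min\{n,\Lambda^{1/3}\}$ |

**Table 1: Dual oracle complexity.** Constants and logarithms of the condition numbers are omitted.

## 2 The POPLAR Algorithm

POPLAR (**Po**isson-**P**erturbed **L**evel **A**lgorithm for **R**obustness) keeps a cut from each dual call. It chooses the next query by averaging the minimizers of a randomly perturbed objective. Slowly moving centers of this kind are known to speed up level methods (Martínez-Rubio et al., 2026; Loginov et al., 2026).

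Here it is the *loss vector* that must move slowly, so we perturb the example weights. Gaussian noise of the required size would make weights negative and destroy convexity. We use centered Poisson noise, which is bounded below. Its jumps on an example become finer as the dual calls assign more weight to that example.

**Notation & Terminology.** Norms are Euclidean unless indicated, and vector inequalities are coordinatewise. Let

$$
h(y)=\max_{q\in\mathcal Q}\{\langle q,y\rangle-\nu D(q\Vert\mathbf 1/n)\},
$$

so that $F=h\circ\ell+\frac\mu2\|\cdot\|^2$. A *dual call* at $y\in\mathbb R^n$ returns the maximizer $\nabla h(y)$. Since $D$ is known, it also gives $h(y)$. Algorithms have no other access to $\mathcal Q$. When $D=\frac12\|q-\mathbf 1/n\|^2$, a dual call is equivalent to projecting an arbitrary point onto $\mathcal Q$, so it covers DRAGO's proximal update as well.

A *pass* at $w\in\mathcal W$ returns $\ell(w)$ and the Jacobian $\nabla\ell(w)$. Write $w_\star$ for the minimizer of $F$ and $F_\star=F(w_\star)$. An *$\varepsilon$-solution* satisfies $F(w)-F_\star\le\varepsilon(F(0)-F_\star)$.

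**Algorithm Description.** There are two variants. The *known-loss variant* may use $\ell$ freely and sets $T=\max\{2,\Lambda^{1/3}\}$. The *first-order variant* accesses $\ell$ through passes and sets $T=\max\{2,\Lambda^{1/3},\sqrt\kappa\}$. Both use

$$
m=\lceil10\log_2(2T)\rceil,\qquad \delta=\frac1{mT},\qquad \theta=\frac1{2048\,m^2T}.
$$

The method runs in phases. A phase receives $w^{\rm in}$ and $\Gamma$ with $F(w^{\rm in})-F_\star\le\Gamma$, and returns a point with gap at most $3\Gamma/4$. The first value of $\Gamma$ is computed in Appendix B.3. Within a phase, we put $R=\sqrt{2\Gamma/\mu}$ and rescale:

$$
\mathcal K=\{w:\|w\|\le1,\ w^{\rm in}+Rw\in\mathcal W\},\qquad \ell(w)\leftarrow\frac{\ell(w^{\rm in}+Rw)-\ell(w^{\rm in})}{GR},
$$

$$
h(y)\leftarrow4+\frac8\Gamma\big[h(\ell(w^{\rm in})+GRy)-F(w^{\rm in})\big],\qquad r(w)=\frac{4\mu}\Gamma\|w^{\rm in}+Rw\|^2. \tag{2}
$$

All right-hand sides refer to the original functions. The rescaled objective $F=h\circ\ell+r$ has $F(0)=4$. The task is to reach $F\le2$ whenever $\min_{\mathcal K}F\le0$.

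A *state* has three parts.

1. **A model** $\hat\ell\le\ell$, whose components are convex, 1-Lipschitz and zero at the origin. In the known-loss variant, $\hat\ell=\ell$. In the first-order variant, it starts as $\nabla\ell(0)w$.
2. **A list of cuts** $f_\tau(w)=a_\tau+\langle q_\tau,\hat\ell(w)\rangle+r(w)$ with weights $\eta_\tau>0$. Each $a_\tau+\langle q_\tau,\cdot\rangle$ is a tangent to $h$, and every cut uses the current model. Define
$$
\mathcal C=\{w\in\mathcal K:f_\tau(w)\le0\text{ for all }\tau\},\qquad \bar q=\tfrac2n\mathbf 1+\textstyle\sum_\tau\eta_\tau q_\tau .
$$
3. **Noise levels** $j_i\in\{0,\dots,m\}$ satisfying $n\bar q_i\ge2^{j_i+1}$.

Take independent $N_{ij}\sim\mathrm{Poisson}(4^j/n)$, and set

$$
g_i=\sum_{j=0}^{j_i}2^{-j}\Big(N_{ij}-\frac{4^j}n\Big),\qquad \Phi(w,g)=\frac12\|w\|^2+\Big\langle\frac2n\mathbf 1+g,\hat\ell(w)\Big\rangle+\sum_\tau\eta_\tau f_\tau(w).
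$$

Each summand of $g_i$ has mean zero and variance $1/n$. The total coefficient of $\hat\ell_i$ in $\Phi$ is $\bar q_i+g_i$. It is nonnegative because $g_i\ge-2^{j_i+1}/n$, so $\Phi(\cdot,g)$ is 1-strongly convex. Let $w(g)$ be its minimizer over $\mathcal C$. The *center* of the state is

$$
(w,y)=\big(\mathbb E\,w(g),\ \mathbb E\,\hat\ell(w(g))\big).
$$

> **Algorithm 1: One phase of POPLAR, in the variables (2).**
>
> Start with $\bar w=0$, no cuts, and all $j_i=0$. Run $\lceil10^4m^2T\rceil$ rounds as follows, stopping early if $\mathcal C$ becomes empty. Return $\bar w$.
>
> **Model update.** Let $w_{-1}$ be the first component of the center. In the first-order variant, make a pass at $z=(1-\theta)\bar w+\theta w_{-1}$ and replace $\hat\ell$ by $\max\{\hat\ell,\ \ell(z)+\nabla\ell(z)(\cdot-z)\}$. Let $(w_0,y_0)$ be the resulting center.
>
> **Dual updates.** For $t=1,\dots,m$:
> - Call the dual oracle at $x_t=(1-\theta)\ell(\bar w)+\theta y_{t-1}$. Put $q_t=\nabla h(x_t)$ and $a_t=h(x_t)-\langle q_t,x_t\rangle$.
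> - Add the corresponding cut $f_t$, with weight $\eta_t$ chosen so that $\eta_t(1+\sigma_t)=\delta$. Here $\sigma_t=-\mathbb Ef_t(w_t(g))\ge0$, and $w_t(g)$ is the minimizer in the new state.
> - Let $(w_t,y_t)$ be the new center.
>
> **Primal update.** Evaluate $F$ at $u_t=(1-\theta)\bar w+\theta w_t$ for $t=1,\dots,m$. Replace $\bar w$ by the best of $\bar w,u_1,\dots,u_m$.
>
> **Noise update.** Set $j_i=\min\{m,\lfloor\log_2(n\bar q_i)\rfloor-1\}$ for every $i$.

The weight $\eta_t$ exists by the intermediate value theorem. Indeed, with the new constraint imposed, the minimizers depend continuously on the weight $\eta$, and so does the slack $\sigma$ by bounded convergence. The product $\eta(1+\sigma)$ is $0$ at $\eta=0$ and at least $\delta$ at $\eta=\delta$.

**Computational Complexity.** A round makes $2m$ dual calls and at most $m+1$ passes. The centers and weights are determined by information already collected, so computing them costs no oracle calls. We take the expectations exactly, which makes the method deterministic.

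## 3 Theoretical Analysis

**Assumption 1.** The set $\mathcal W\subseteq\mathbb R^d$ is closed, convex and contains $0$. Each $\ell_i$ is convex and $G$-Lipschitz on $\mathcal W$. The set $\mathcal Q$ is a closed convex subset of the simplex containing $\mathbf 1/n$. The penalty is finite, lower semicontinuous and 1-strongly convex on $\mathcal Q$, and $\mu,\nu>0$.

**Assumption 2.** Each $\ell_i$ is differentiable, with gradient bounded by $G$ and $L$-Lipschitz on $\mathcal W$.

Together these are the conditions under which DRAGO is analyzed. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3 (Lower bound).** *Fix $n,G,\mu,\nu$ and let $D(q\Vert\mathbf 1/n)=\frac12\|q-\mathbf 1/n\|^2$. Suppose that $k:=\lfloor\min\{n,\Lambda^{1/3}\}/16\rfloor\ge10^4$ and $0<\varepsilon\le k^{-40}$. There are affine $G$-Lipschitz losses on $\mathcal W=\mathbb R^k$ with the following property. For every randomized algorithm that knows the losses and makes at most*

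$$
c\,\frac{k}{\ln k}\,\ln\frac1\varepsilon
$$

*dual calls, there is a set $\mathcal Q$ satisfying Assumption 1, with $\kappa_{\mathcal Q}\le2$, on which the algorithm returns an $\varepsilon$-solution with probability at most $1/2$.*

**Theorem 4 (Upper bound).** *Let $\varepsilon\in(0,1)$.*

*(a) Under Assumption 1, the known-loss variant returns an $\varepsilon$-solution after $O(T\ln^3T\cdot\ln(T/\varepsilon))$ dual calls, where $T=\max\{2,\Lambda^{1/3}\}$.*

*(b) Under Assumptions 1 and 2, the first-order variant returns an $\varepsilon$-solution after $O(T\ln^3T\cdot\ln(T/\varepsilon))$ dual calls and passes, where $T=\max\{2,\Lambda^{1/3},\sqrt\kappa\}$.*

Let an *iteration* consist of one pass and one dual call. If $N(\varepsilon)$ is a method's worst-case iteration count over all dimensions $d$, define its half-life as $\limsup_{\varepsilon\to0}N(\varepsilon)/\ln(1/\varepsilon)$.

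**Corollary 5.** *Suppose that $\Lambda\le n^3$ and $T=\max\{\sqrt\kappa,\Lambda^{1/3}\}\ge C$. Under Assumptions 1 and 2, the optimal half-life of a deterministic method lies between $cT/\ln T$ and $CT\ln^3T$.*

*Proof.* Theorem 4b gives the upper bound, and Theorem 3 gives the lower bound when $T=\Lambda^{1/3}$.

When $T=\sqrt\kappa$, we use the classical bound of Nemirovski and Yudin (1983). For any $R>0$, every deterministic first-order method needs $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ queries, as $\varepsilon\to0$, on some quadratic $f$ with Hessian spectrum in $[\mu,L+\mu]$ and minimizer of norm at most $R$. Take $\mathcal Q=\{\mathbf 1/n\}$ and all $\ell_i=f-\frac\mu2\|\cdot\|^2$. Let $\mathcal W$ be the ball of radius $R=G/(2L+\mu)$, on which $\|\nabla\ell_i\|\le G$. ∎

The improvement carries over to the unpenalized problem.

**Corollary 6.** *Let the losses be known, convex and $G$-Lipschitz. Suppose that $\|w\|\le R$ on $\mathcal W$ and $n\|q-\mathbf 1/n\|^2\le\rho$ on $\mathcal Q$. Then $\min_{w\in\mathcal W}\max_{q\in\mathcal Q}\langle q,\ell(w)\rangle$ can be solved to additive error $\alpha\le GR$ with $\tilde O(1+(\sqrt\rho\,GR/\alpha)^{2/3})$ projections onto $\mathcal Q$.*

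*Proof.* Use the quadratic penalty with $\mu=\alpha/(2R^2)$ and $\nu=n\alpha/(2\rho)$. Each regularizer changes the objective by at most $\alpha/4$, and $\Lambda=4\rho G^2R^2/\alpha^2$. The initial gap is at most $GR$. Apply Theorem 4a with $\varepsilon=\alpha/(2GR)$. ∎

**Ideas of the Proofs.** The upper bound uses two potentials: the expected optimal value of $\Phi$, and the average logarithm of the accumulated weights $\bar q_i$. Poisson summation by parts bounds the movement of $y$ by the change in the optimal value of $\Phi$, plus an error set by the jump sizes. This error can spoil a step only if the dual gradient changes on examples whose noise is still coarse. In that case the new cuts add substantial weight to those examples, and the second potential rises. Every round therefore advances a potential or reduces the objective.

For the lower bound, a random subspace of $\mathbb R^{2k}$ hides a minimizer that takes $\Omega(k)$ projections to locate. We nest independent copies of this problem at decreasing scales. A projection onto an intersection could mix information from different copies, so we place a known buffer between consecutive copies.

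## 4 Conclusion

For black-box uncertainty sets with $\Lambda\le n^3$, the coupling term $\sqrt{nG^2/(\mu\nu)}$ in DRAGO's iteration bound can be reduced to $(nG^2/(\mu\nu))^{1/3}$ and, up to logarithms, no further. Nonlinear losses require essentially no more dual calls than affine ones. The lower bound does not restrict methods tailored to one known set, such as the conditional value-at-risk. It remains open to close the logarithmic gap, and to attain the cube-root rate with iterations as cheap as DRAGO's.

# Appendix

## A Comparisons to Existing Literature

**Primal-dual methods.** Mehta et al. (2025) extend the ideas of DRAGO to general dual-linear couplings. Their rates keep a square-root dependence on the coupling condition number. Lan and Zhang (2022) count projections onto the uncertainty set separately from loss evaluations. Their bound depends on the Jacobian's operator norm, and its worst case in the setting of Corollary 6 is $O(\sqrt\rho\,GR/\alpha)$.

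The lower bounds of Zhang et al. (2022) and Podlipnova et al. (2026) concern classes defined by operator-norm bounds, and they hide the coupling itself. Theorem 4 shows that their $\sqrt\Lambda$ term does not persist for (1) under per-loss Lipschitz bounds.

**Stable centers.** The closest earlier techniques are those of Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026). They combine level methods (Lan, 2015) with slowly moving centers, such as the Steiner point used by Bubeck et al. (2020). In particular, Loginov et al. obtain a cube-root law for Euclidean-smooth functions that are strongly convex in $\ell_1$. We borrow the principle that a short path of centers gives faster acceleration.

Those works control movement through the geometry of an $\ell_p$ ball. We must control the image of a Euclidean ball under a nonlinear map, while perturbing only with nonnegative weights. The adaptive Poisson noise, the slack-dependent cut weights and the second potential address this difficulty.

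Perturbed minimizers are familiar from online learning (Kalai and Vempala, 2005; Abernethy et al., 2014), where Poissonization has also been used to prove stability (Haghtalab et al., 2022). Gains from trace bounds on a Hessian appear in Liu et al. (2023).

**Lower-bound techniques.** Cubic lower bounds for gradient oracles on $\ell_1$ balls are due to Guzmán and Nemirovski (2015). Our lower bound instead concerns projections onto an unknown set, with a known objective. Its use of rotational invariance after conditioning follows Braverman et al. (2020). Nesting hard problems across scales goes back to Nemirovski and Yudin (1983), and Obozov and Gasnikov (2026) give a smooth version for gradient oracles.

## B Convergence Analysis of POPLAR

### B.1 Overview

In the original variables, let $q=\nabla h(y)$ and $q'=\nabla h(y')$. Strong concavity of the maximization defining $h(y)$ gives

$$
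h(y')\le h(y)+\langle q',y'-y\rangle-\frac\nu2\|q'-q\|^2 .
$$

In particular, $h$ is $1/\nu$-smooth. Since $\mathcal Q$ lies in the simplex, $h$ is nondecreasing and $h(y+a\mathbf 1)=h(y)+a$.

Until the last step of the proof, we work in the variables (2). The losses are then 1-Lipschitz, $|\hat\ell_i|\le1$ on $\mathcal K$, and $\nabla h\ge0$. Using $\Lambda\le T^3$, the preceding inequality becomes

$$
h(y')\le h(y)+\langle q',y'-y\rangle-\frac n{32T^3}\|q'-q\|^2,\qquad\text{and hence}\qquad\|q'-q\|\le\frac{16T^3}n\|y'-y\|. \tag{3}
$$

In the first-order variant, smoothness of the losses and $\kappa\le T^2$ also give

$$
h(\ell(w))\le h\big(\ell(z)+\nabla\ell(z)(w-z)\big)+8T^2\|w-z\|^2\qquad(w,z\in\mathcal K). \tag{4}
$$

The definition of $m$ ensures that

$$
m\ge20,\qquad 2^m\ge40T^3,\qquad 10e\,m\,e^{-m}\le\delta^2 . \tag{5}
$$

For a state with nonempty $\mathcal C$, let $V(g)=\min_{w\in\mathcal C}\Phi(w,g)$. This is defined for all $g\in\mathbb R^n$ and is 1-Lipschitz in each coordinate. The two potentials are

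$$
\Psi=\mathbb EV(g),\qquad \Xi=\frac1n\sum_{i=1}^n\ln\min\{n\bar q_i,\,2^{m+2}\}.
$$

The potential $\Xi$ never decreases, and its total increase in a phase is at most $(m+1)\ln2\le m$.

### B.2 Technical Lemmas

**Lemma 7 (Cost of the noise).** *If $\bar q+g\ge0$, then for every $i$ and $s\in\mathbb R$,*

$$
-\frac{s^2}2\le V(g+se_i)-V(g)-s\,\hat\ell_i(w(g))\le0. \tag{6}
$$

*Raising one noise level by one lowers $\Psi$ by at most $1/(2n)$. Initially, $\Psi\ge-5/2$. If $\min_{\mathcal K}F\le0$, then $\mathcal C$ stays nonempty and $\Psi\le5/2$ throughout the phase.*

*Proof.* The upper bound in (6) follows by evaluating $\Phi(\cdot,g+se_i)$ at $w(g)$. For the lower bound, take $w\in\mathcal C$ and let $a=\|w-w(g)\|$. Strong convexity and Lipschitz continuity give

$$
\Phi(w,g+se_i)\ge V(g)+s\hat\ell_i(w(g))+\frac{a^2}2-|s|a,
$$

and $a^2/2-|s|a\ge-s^2/2$.

Raising a level adds to $g_i$ an independent variable with mean zero and variance $1/n$. Taking expectations in (6) proves the second claim. In the initial state $V(0)\ge-2$, and introducing level $0$ in all $n$ coordinates costs at most $1/2$.

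Every cut satisfies $f_\tau\le F$, because $q_\tau\ge0$ and $\hat\ell\le\ell$. So any $w\in\mathcal K$ with $F(w)\le0$ stays in $\mathcal C$, and $\Psi\le\mathbb E\Phi(w,g)=\Phi(w,0)\le\frac12+2$. ∎

Write $s_i=2^{-j_i}$ for the smallest jump size in coordinate $i$.

**Lemma 8 (Movement of the loss vector).** *Consider two states with the same noise levels, value functions $V,V'$, and center loss vectors $y,y'$. If $\mathbb E|V'-V|\le3m\delta$, then for every $\Delta\in\mathbb R^n$,*

$$
\langle\Delta,y'-y\rangle\le4m^2\delta\,B+\frac12\sum_is_i|\Delta_i|,\qquad B:=\max\Big\{\sqrt n\|\Delta\|,\ n\max_is_i|\Delta_i|\Big\}.
$$

*Proof.* We may assume $\Delta\ne0$. Put $p_i=1/(ns_i^2)$ and $\xi_i=s_i(N_{ij_i}-p_i)$. A Poisson variable $N$ of mean $p$ satisfies $\mathbb E[(N-p)\phi(N)]=p\,\mathbb E[\phi(N+1)-\phi(N)]$ for Lipschitz $\phi$. Together with (6), this gives

$$
n\,\mathbb E[\xi_iV(g)]=\frac{\mathbb E[V(g+s_ie_i)-V(g)]}{s_i}\in\Big[y_i-\frac{s_i}2,\ y_i\Big].
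$$

The same holds for $V'$ and $y'$. With $Z=V'-V$ and $S=n\sum_i\Delta_i\xi_i$, we obtain

$$
\langle\Delta,y'-y\rangle\le\mathbb E[SZ]+\frac12\sum_is_i|\Delta_i|.
$$

It remains to bound $\mathbb E[SZ]$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the Poisson moment generating function gives

$$
\mathbb Ee^{\pm S/B}\le\exp\Big(\sum_i\frac{p_in^2s_i^2\Delta_i^2}{B^2}\Big)=\exp\Big(\frac{n\|\Delta\|^2}{B^2}\Big)\le e.
$$

As $x_+^2\le e^x$, it follows that $\mathbb E(|S|/B-m)_+^2\le2e\cdot e^{-m}$.

The function $Z$ is 2-Lipschitz in each $g_i$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le4\sum_i\operatorname{Var}g_i\le4(m+1)$. Also $|\mathbb EZ|\le3/T\le3/2$, so $\mathbb EZ^2\le5m$. By Cauchy–Schwarz and (5),

$$
\frac{\mathbb E[SZ]}B\le m\,\mathbb E|Z|+\mathbb E\big[(|S|/B-m)_+|Z|\big]\le3m^2\delta+\sqrt{10e\,m\,e^{-m}}\le4m^2\delta.\qquad∎
$$

Within a round, index the states by $t=-1,0,\dots,m$ as in Algorithm 1. They all have the same noise levels. For $0\le t\le m$, define

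$$
A_t=\mathbb E[V_t-V_{t-1}]+\eta_t\sigma_t,\qquad\text{with }\eta_0\sigma_0:=0 .
$$

**Lemma 9 (One update).** *For $0\le t\le m$,*

$$
A_t\ge\tfrac12\mathbb E\|w_t(g)-w_{t-1}(g)\|^2,\qquad \mathbb E|V_t-V_{t-1}|\le A_t+\delta,\qquad \Psi_t-\Psi_{t-1}\ge A_t-\delta .
$$

*Proof.* The feasible set shrinks at each update. For $t\ge1$,

$$
V_t(g)-V_{t-1}(g)=\big[\Phi_{t-1}(w_t(g),g)-V_{t-1}(g)\big]+\eta_tf_t(w_t(g)).
$$

The bracket has mean $A_t$ and is at least $\frac12\|w_t(g)-w_{t-1}(g)\|^2$. The last term is nonpositive for every $g$, and its mean is $-\eta_t\sigma_t\ge-\delta$. All three claims follow.

For $t=0$, raising the model raises $\Phi$ pointwise, because $\bar q+g\ge0$. Hence $V_0(g)-V_{-1}(g)\ge\frac12\|w_0(g)-w_{-1}(g)\|^2$, which again gives the claims. ∎

### B.3 Proof of Main Result

Call a completed round *quiet* if $\sum_{t=0}^mA_t\le2m\delta$ and $\Xi$ increases by at most $\delta/40$.

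**Lemma 10 (Progress bound).** *A quiet round starting from $\bar w$ produces some $u_t$ with $F(u_t)-1\le(1-\theta)(F(\bar w)-1)$.*

*Proof.* For the analysis, define $x_{m+1}$ and $q_{m+1}$ by the formulas in Algorithm 1.

**Step 1: A descent inequality.** We first show that $h(\ell(u_t))\le h(x_{t+1})+\theta/2$. In the known-loss variant, Jensen's inequality gives $\ell(u_t)\le x_{t+1}$, which suffices.

In the first-order variant, the linearization of $\ell$ at $z$ lies below both $\ell$ and $\hat\ell$. Its value at $u_t$ is therefore at most $x_{t+1}$. By Lemma 9,

$$
\|u_t-z\|^2=\theta^2\|w_t-w_{-1}\|^2\le\theta^2(m+1)\sum_{\tau=0}^m2A_\tau\le8m^2\delta\theta^2 .
$$

The claim follows from (4), since $64T^2m^2\delta\theta\le1/2$.

Now put

$$
\Delta_t=q_{t+1}-q_t,\qquad b_t=\sqrt n\|\Delta_t\|,\qquad E_t=\langle\Delta_t,y_t-y_{t-1}\rangle-\frac{b_t^2}{32\theta T^3}.
$$

Since $x_{t+1}-x_t=\theta(y_t-y_{t-1})$, inequality (3) gives $h(x_{t+1})\le a_t+\langle q_t,x_{t+1}\rangle+\theta E_t$. Convexity of $r$ and the tangent inequality for $h$ give

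$$
a_t+\langle q_t,x_{t+1}\rangle+r(u_t)\le(1-\theta)F(\bar w)+\theta\,\mathbb Ef_t(w_t(g)).
$$

Combining these bounds,

$$
F(u_t)\le(1-\theta)F(\bar w)+\theta\big(\tfrac12-\sigma_t+E_t\big).
$$

It thus suffices to find $t$ with $E_t\le(1+\sigma_t)/2$.

**Step 2: Choosing $t$.** We have $\|y_t-y_{t-1}\|\le2\sqrt n$. By (3), $b_t\le32\theta T^3\le T^3$, and so $E_t\le2T^3$. If some $1+\sigma_t\ge4T^3$, we are done.

Otherwise all $1+\sigma_t$ lie in $[1,4T^3)$. Since $2^{m-1}\ge4T^3$, some $t<m$ satisfies $1+\sigma_{t+1}\le2(1+\sigma_t)$, that is, $\eta_{t+1}\ge\eta_t/2$. Fix this $t$, and drop it from $\Delta_t,b_t,\eta_t$. Because $q_t,q_{t+1}\ge0$, the round increases $\bar q_i$ by at least

$$
\eta_tq_{t,i}+\eta_{t+1}q_{t+1,i}\ge\eta|\Delta_i|/2 .
$$

**Step 3: Using the second potential.** Let $\rho_i=n\eta s_i|\Delta_i|$. If $j_i<m$, then $n\bar q_i<4/s_i\le2^{m+1}$ at the start of the round. So $\bar q_i$ grows by a factor of at least $1+\rho_i/8$, and its capped logarithm in $\Xi$ grows by at least

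$$
\min\{\ln(1+\rho_i/8),\ln2\}\ge\tfrac19\min\{\rho_i,1\}.
$$

For the remaining coordinates, (5) gives

$$
\frac1n\sum_{i:\,j_i=m}\rho_i\le\delta2^{-m}\|\Delta\|_1\le\delta2^{-m}b\le\frac\delta{40}.
$$

Since the round is quiet, we conclude that

$$
\frac1n\sum_i\min\{\rho_i,1\}\le\frac{9\delta}{40}+\frac\delta{40}=\frac\delta4. \tag{7}
$$

**Step 4: Bounding $E_t$.** Let $I=\{i:\rho_i>1/(32m^2)\}$. By (7), $|I|\le8m^2\delta n$. States $t-1$ and $t$ share the same 1-Lipschitz model, so Lemma 9 gives $\|y_t-y_{t-1}\|_\infty\le\sqrt{2A_t}\le\sqrt{4m\delta}$. Hence

$$
\sum_{i\in I}\Delta_i(y_{t,i}-y_{t-1,i})\le\sqrt{|I|}\,\|\Delta\|\sqrt{4m\delta}\le\sqrt{32}\,m^{3/2}\delta b\le4m^2\delta b .
$$

Lemma 9 also gives $\mathbb E|V_t-V_{t-1}|\le3m\delta$. Apply Lemma 8 to $\Delta$ with its coordinates in $I$ set to zero. Using (7),

$$
\sum_{i\notin I}\Delta_i(y_{t,i}-y_{t-1,i})\le4m^2\delta\Big(b+\frac1{32m^2\eta}\Big)+\frac1{2n\eta}\sum_{i\notin I}\rho_i\le4m^2\delta b+\frac\delta{4\eta}.
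$$

Add the two bounds and maximize over $b$:

$$
E_t\le8m^2\delta b-\frac{b^2}{32\theta T^3}+\frac\delta{4\eta}\le512m^4\delta^2\theta T^3+\frac{1+\sigma_t}4=\frac14+\frac{1+\sigma_t}4\le\frac{1+\sigma_t}2.\qquad∎
$$

**Proof of Theorem 4.** *One phase.* Suppose that $\min_{\mathcal K}F\le0$. Then all $N=\lceil10^4m^2T\rceil$ rounds are completed. By Lemma 7, the noise updates lower $\Psi$ by at most $m/2$ in total, and the net increase of $\Psi$ is at most $5$. Summing Lemma 9 over the phase gives

$$
\sum_{\text{rounds}}\ \sum_{t=0}^mA_t\le Nm\delta+5+\frac m2\le Nm\delta+m,
$$

since only the $m$ dual updates of a round have $\eta_t\sigma_t\ne0$.

Thus at most $N/2+1/(2\delta)$ rounds violate the first condition for being quiet. At most $40m/\delta$ violate the second. At least $N/2-41m^2T\ge2/\theta$ rounds are therefore quiet. The value $F(\bar w)$ never increases, so Lemma 10 gives $F(\bar w)\le1+3e^{-2}<2$ at the end. In the original variables, the objective has fallen by at least $\Gamma/4$.

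Strong convexity places the true minimizer in $\mathcal K$. If instead $\min_{\mathcal K}F>0$, the input gap was therefore already below $\Gamma/2$. In both cases the output gap is at most $3\Gamma/4$. The phase uses $O(m^3T)$ dual calls and passes.

*Initialization.* Return to the original variables. Let $\hat\ell$ be $\ell$ in the known-loss variant, and its linearization at $0$ otherwise. One dual call and one pass determine

$$
f(w)=h(\ell(0))+\langle\nabla h(\ell(0)),\hat\ell(w)-\ell(0)\rangle+\frac\mu2\|w\|^2 ,
$$

which satisfies $f\le F$ and $f(0)=F(0)$. Let $v$ minimize $f$ over $\mathcal W$, and put $\Gamma_0=f(0)-f(v)$. Then $\Gamma_0\ge F(0)-F_\star$ and $\Gamma_0\ge\frac\mu2\|v\|^2$. If $\Gamma_0=0$, return $0$.

For $a\in[0,1]$, smoothness gives

$$
F(av)\le f(av)+\frac{a^2}2\Big(L+\frac{nG^2}\nu\Big)\|v\|^2\le F(0)-a\Gamma_0+2T^3a^2\Gamma_0,
$$

where the term $L$ is absent in the known-loss variant. Taking $a=1/(4T^3)$ shows that $\Gamma_0\le8T^3(F(0)-F_\star)$. Starting from $\Gamma_0$, a total of $\lceil\log_{4/3}(8T^3/\varepsilon)\rceil$ phases gives an $\varepsilon$-solution. ∎

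## C Analysis of the Lower Bound

### C.1 Overview

We first build a problem that hides one subspace, then nest copies of it, and finally encode the result as an uncertainty set. Apart from the data of (1), notation in this appendix is independent of Appendix B.

Let $P$ project $\mathbb R^{2k}$ onto its first $k$ coordinates, and let $e$ be the last coordinate vector. Set

$$
M=800k^2,\qquad H=2I+MP,\qquad\|x\|_H^2=x^\top Hx,\qquad r=k^{-3},\qquad\zeta=k^{-8}.
$$

Let $\omega(x)$ equal $\frac12\|x\|^2$ for $\|x\|\le2$, and $2\|x\|-2$ otherwise. For a subspace $S$ with orthogonal projector $P_S$, define

$$
\varphi_S(x)=\omega(x)-\langle e,x\rangle+k\|x-P_Sx\|,\qquad\psi_S(x)=\tfrac12\|x\|_H^2+\varphi_S(x).
$$

Let $x_S$ minimize $\psi_S$. Since $\psi_S(0)=0$ and $\psi_S(x)\ge\|x\|^2-\|x\|$, we have $\|x_S\|\le1$ and $-1\le\psi_S(x_S)\le0$.

The function $\varphi_S$ is convex and $2k$-Lipschitz, and it is 1-strongly convex on the unit ball around $x_S$. Moreover, $-Hx_S\in\partial\varphi_S(x_S)$. Writing $z=\|x-x_S\|$, these facts give

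$$
\tfrac12\min\{z^2,z\}\le\psi_S(x)-\psi_S(x_S)-\tfrac12\|x-x_S\|_H^2\le4kz. \tag{8}
$$

### C.2 Technical Lemmas

**Lemma 11 (One hidden subspace).** *Let $S$ be a uniformly random $(k+2)$-dimensional subspace of $\mathbb R^{2k}$. Suppose an algorithm makes at most $k/512$ adaptive queries $x\mapsto P_Sx$. The probability that some query satisfies $\|x-x_S\|<r$ is at most $1/4$.*

*Proof.* Consider the test that accepts if some query has $\psi_S(x)\le-1/(96k)$. It can be evaluated from the transcript. We compare its behavior on uniform subspaces of dimensions $k+2$ and $k-2$.

*Dimension $k+2$.* The intersection $S\cap\ker P$ is almost surely a uniform two-dimensional subspace of $\ker P$. Let $p$ be the projection of $e$ onto it. Then $\|p\|^2\sim\mathrm{Beta}(1,k/2-1)$, so

$$
\Pr\big(\|p\|^2<\tfrac1{8k}\big)=1-\big(1-\tfrac1{8k}\big)^{k/2-1}\le\tfrac1{16}.
$$

Outside this event, $\psi_S(x_S)\le\psi_S(p/3)=-\|p\|^2/6\le-1/(48k)$. By (8), a query within $r$ of $x_S$ exceeds the minimum by at most $(M+2)r^2/2+4kr\le1/(96k)$. Such a query makes the test accept.

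*Dimension $k-2$.* Realize $S$ as the column span of a standard Gaussian $2k\times(k-2)$ matrix. Let $Z$ consist of its first $k$ rows, and let $\xi^\top$ be its last row. Then

$$
\Theta:=\sup_{0\ne u\in S}\frac{\langle e,u\rangle^2}{\|Pu\|^2}=\xi^\top(Z^\top Z)^{-1}\xi .
$$

For an $a\times b$ standard Gaussian matrix with $a\ge b+2$, the inverse-Wishart formula is $\mathbb E(Z^\top Z)^{-1}=I/(a-b-1)$. Thus $\mathbb E\Theta=k-2$, and $\Theta\le16k$ with probability at least $15/16$. On that event, every $x$ satisfies

$$
\langle e,x\rangle\le4\sqrt k\,\|Px\|+(4\sqrt k+1)\|x-P_Sx\|.
$$

Therefore $\psi_S(x)\ge\frac M2\|Px\|^2-4\sqrt k\|Px\|\ge-1/(100k)$, and the test rejects.

*Comparing transcripts.* Let $E_t$ be the span of the first $t$ queries and answers. It is invariant under $P_S$, and the transcript determines $P_S$ on it. We may therefore assume that the next query $v$ is a unit vector in $E_t^\perp$.

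By induction and rotational invariance, $\dim E_t=2t$ almost surely, and given the transcript, $S\cap E_t^\perp$ is uniform of dimension $\dim S-t$. The next answer is $bv+\sqrt{b(1-b)}\,v'$, where $v'$ is a uniform unit vector orthogonal to $E_t$ and $v$, independent of $b$. With $a=(k-t)/2$, the law of $b$ is $\mathrm{Beta}(a+1,a-1)$ in the first case and $\mathrm{Beta}(a-1,a+1)$ in the second.

These densities have ratio $b^2/(1-b)^2$. Their Kullback–Leibler divergence is

$$
2\,\mathbb E\ln\frac b{1-b}=\frac2a+\frac2{a-1}\le\frac{16}k .
$$

By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/8$. The probability in the lemma is thus at most $1/16+1/16+1/8$. ∎

Let $J=2\lfloor\ln(1/\varepsilon)/(40\ln k)\rfloor\ge2$. For odd $j\le J$, put $S_j=\mathbb R^{2k}$; these are the buffers. For even $j\le J$, draw the $S_j$ independently as in Lemma 11. Starting from $c_1=0$ and $v_1=-1$, define

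$$
d_j(u)=v_j+\zeta^{2j}\psi_{S_j}\big(\zeta^{-j}(u-c_j)\big),\qquad c_{j+1}=c_j+\zeta^jx_{S_j},\qquad v_{j+1}=d_j(c_{j+1})+\frac{\zeta^{2j}r^2}8 .
$$

Then $c_{j+1}$ minimizes $d_j$, and $\|c_j\|\le2\zeta$ for every $j$. Let $B_j$ be the open ball of radius $r\zeta^j$ around $c_{j+1}$.

**Lemma 12 (Nesting).** *For $j<J$, we have $B_{j+1}\subset B_j$. Moreover, $d_{j+1}<d_j$ outside $B_j$, and $d_{j+1}>d_j$ on $B_{j+1}$.*

*Proof.* Put $z=\zeta^{-j}\|u-c_{j+1}\|$. Apply (8) to $d_j$, and the bound $|\varphi_S(x)|\le2k\|x\|$ to $d_{j+1}$. The terms $\frac12\|u-c_{j+1}\|_H^2$ cancel, leaving

$$
\frac{r^2}8-6kz\ \le\ \frac{d_{j+1}(u)-d_j(u)}{\zeta^{2j}}\ \le\ \frac{r^2}8+2k\zeta z-\frac12\min\{z^2,z\}.
$$

For $z\ge r$, the right side is at most $z(r/8+2k\zeta-r/2)<0$. For $u\in B_{j+1}$, we have $z\le2\zeta<r$, and the left side is at least $k^{-6}/8-12k^{-7}>0$. ∎

In particular, $\max_jd_j$ agrees with $d_J$ on $B_J$, so its unique minimizer is $c_{J+1}$.

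We now turn these functions into sets. Let

$$
f_j(u)=d_j(u)-\tfrac12\|u\|_H^2=v_j+\tfrac12\|c_j\|_H^2-\langle Hc_j,u\rangle+\zeta^{2j}\varphi_{S_j}\big(\zeta^{-j}(u-c_j)\big). \tag{9}
$$

This function is convex, with Lipschitz constant at most $2(M+2)\zeta+2k\zeta\le1$. The bounds $|v_j+1|\le2\zeta^2$ and $\|c_j\|\le2\zeta$ give $f_j(0)\in[-2,0]$. Define

$$
\chi_j(u)=\sqrt{100+\|u\|^2+2f_j(u)}-10,\qquad C_j=\{(u,t):\|u\|\le1,\ \chi_j(u)\le t\le1\}.
$$

On the unit ball, $f_j$ is a supremum of affine functions $a+\langle p,u\rangle$ with $\|p\|\le1$ and $a\ge-4$. Hence $\chi_j+10$ is a supremum of the convex functions $\sqrt{\|u+p\|^2+100+2a-\|p\|^2}$. Also $|\chi_j|\le1$ there, and $\chi_j(0)\le0$. So each $C_j$ is compact, convex and contains the origin.

Write $C_{\le j}=\bigcap_{i\le j}C_i$ and $C=C_{\le J}$, and let $\Pi$ denote Euclidean projection.

**Lemma 13 (What a projection reveals).**

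*(a) If either $\Pi_C(v)$ or $\Pi_{C_{\le j}}(v)$ has its $u$-component outside $B_j$, then the two projections coincide.*

*(b) Let $j$ be even and let $S_1,\dots,S_{j-1}$ be known. After five initial queries to $P_{S_j}$, each projection onto $C_{\le j}$ can be computed with one further query.*

*Proof.* The $\chi_i(u)$ are ordered in the same way as the $d_i(u)$. We also use that a local minimizer of the distance over a convex set is the projection onto that set.

(a) For $u\notin B_j$, Lemma 12 gives $\chi_i(u)<\chi_j(u)$ for all $i>j$. By continuity, $C$ and $C_{\le j}$ agree near the projection in question.

(b) Let $(u,t)=\Pi_{C_{\le j}}(v)$. If $u\notin B_{j-1}$, then $\chi_j<\chi_{j-1}$ near $u$, and $(u,t)$ is the projection onto $C_{\le j-1}$. If $u\in B_{j-1}$, then $\chi_i<\chi_{j-1}$ near $u$ for all $i<j-1$, and $(u,t)$ is the projection onto $C'=C_{j-1}\cap C_j$.

Both sets contain $C_{\le j}$. So $(u,t)$ is whichever of the two projections is farther from $v$, and in a tie they coincide. The set $C_{\le j-1}$ is known, so it remains to project onto $C'$.

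Query $P_{S_j}$ at the five fixed vectors $e,c_{j-1},c_j,Hc_{j-1},Hc_j$, and at the $u$-component of $v$. Let $E$ be the span of these six vectors and their images. It is invariant under $P_{S_j}$, whose restriction to $E$ is now known.

The reflection $2P_E-I$ commutes with $P_{S_j}$ and fixes the six vectors. Since $S_{j-1}=\mathbb R^{2k}$, formula (9) shows that it preserves both $f_{j-1}$ and $f_j$. By uniqueness of the projection, $\Pi_{C'}(v)$ lies in $E\times\mathbb R$. The set $C'\cap(E\times\mathbb R)$ is known, so this projection can be computed. ∎

### C.3 Proof of Theorem 3

**The instance.** Put $p=\lfloor n/(4k+2)\rfloor\ge1$. Let $U\in\mathbb R^{n\times(2k+1)}$ have columns with disjoint supports, each with $p$ entries equal to $1/\sqrt{2p}$ and $p$ entries equal to $-1/\sqrt{2p}$. Then $U^\top U=I$ and $U^\top\mathbf 1=0$. Define

$$
\mathcal Q=\Big\{\frac{\mathbf 1+U(u,t)}n:(u,t)\in C\Big\},\qquad\ell(w)=U\Big(\sqrt{M\mu\nu}\;w,\ 0_k,\ -\frac{10\nu}n\Big),\quad w\in\mathbb R^k .
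$$

The set $\mathcal Q$ is compact and convex, and it contains $\mathbf 1/n$. Its members sum to one and have entries in $[0,2/n]$, so $\kappa_{\mathcal Q}\le2$. The losses do not depend on the random subspaces. Their squared Lipschitz constants are at most

$$
\frac{M\mu\nu}{2p}\le\frac{M(4k+2)\mu\nu}n\le G^2,
$$

since $M(4k+2)\le(16k)^3\le\Lambda$. A dual call at $y$ returns $(\mathbf 1+U\,\Pi_C(nU^\top y/\nu))/n$, so it amounts to one projection onto $C$.

**Success requires reaching the last scale.** For the vector $q$ corresponding to $(u,t)$, the minimizer of $\mathcal L(\cdot,q)$ is $w=-\sqrt{M\nu/\mu}\;u_{1:k}/n$, and

$$
\min_w\mathcal L(w,q)=-\frac\nu{n^2}\Big(\frac M2\|Pu\|^2+\frac12\|u\|^2+10t+\frac12t^2\Big).
$$

The expression in parentheses increases with $t$ on $[-1,1]$. At the smallest feasible value $t=\max_j\chi_j(u)$, it equals $\max_jd_j(u)$. The dual solution $q_\star$ therefore has $u$-component $c_{J+1}$.

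The objective $F$ is $\mu(1+M)$-smooth, so

$$
F(0)-F_\star\le\frac{\mu(1+M)}2\|w_\star\|^2\le\frac\nu{2n^2}M(1+M)(2\zeta)^2\le\frac\nu{2n^2}.
$$

Append to the algorithm one dual call at $\ell(\hat w)$, where $\hat w$ is its output. Let $\hat q$ be the answer and $\hat u$ its $u$-component. By strong concavity,

$$
F(\hat w)-F_\star\ge\mathcal L(\hat w,\hat q)-\mathcal L(\hat w,q_\star)\ge\frac\nu2\|\hat q-q_\star\|^2\ge\frac\nu{2n^2}\|\hat u-c_{J+1}\|^2 .
$$

If $\hat w$ is an $\varepsilon$-solution, then $\|\hat u-c_{J+1}\|^2\le\varepsilon\le k^{-20J}<r^2\zeta^{2J}$. Hence $\hat u\in B_J$.

**Each scale costs $\Omega(k)$ calls.** Fix the algorithm's random seed. Let $N_j$ be the index of the first call whose answer has $u$-component in $B_j$, with $N_j=\infty$ if there is none. Put $N_0=1$. These indices are nondecreasing in $j$.

By Lemma 13(a), replacing $C$ with $C_{\le j}$ changes neither $N_j$ nor the answers before call $N_j$. Both therefore depend only on $S_1,\dots,S_j$.

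Call an even index $j$ *short* if $N_j<\infty$ and $N_j-N_{j-2}\le k/2048$. To bound the probability of this event, condition on $S_1,\dots,S_{j-1}$ and simulate the run against $C_{\le j}$. The index $N_{j-2}$ and all answers before that call are already determined.

Starting at call $N_{j-2}$, simulate up to $\lfloor k/2048\rfloor+1$ calls by Lemma 13(b). For each answer $(u,t)$, also query $P_{S_j}$ at $\zeta^{-j}(u-c_j)$. This uses at most $7+k/1024\le k/512$ queries. If $j$ is short, one of them is within $r$ of $x_{S_j}$. By Lemma 11, $j$ is short with probability at most $1/4$.

There are $J/2$ even indices. By Markov's inequality, with probability at least $1/2$, fewer than $J/4$ of them are short. On that event, $N_J<\infty$ implies $N_J-1>Jk/8192$.

An algorithm making at most $Jk/8192$ calls therefore succeeds with probability at most $1/2$, over its seed and the subspaces. The same bound then holds for some fixed choice of subspaces. Since $J\ge\ln(1/\varepsilon)/(40\ln k)$, the theorem follows. ∎
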